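# QP-Free Truncated Newton-Type Methods: Quadratic Convergence with Nearly the Fewest Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an additive constant, how many Hessian-vector products per iteration are needed for local quadratic convergence in nonlinear programming, when functions and gradients are evaluated once per iteration. We assume Lipschitz second derivatives, linear independence of the active gradients and second-order sufficiency, but not strict complementarity. Let $\sigma_d>1$ solve $\sigma^d=\sigma^{d-1}+1$, and let $\pi_d=\lceil\ln2/\ln\sigma_d\rceil\sim d/\log_2d$. After a start-up of $d$ products, a QP-free truncated method converges R-quadratically and two-step Q-quadratically. It uses $\pi_d+1$ products per iteration if the solution has $d\ge1$ degrees of freedom, or $\pi_{d-1}$ products if the Hessian has a known sparsity pattern with $d\ge2$ column groups. The convergence is one-step Q-quadratic if one parameter is fixed at a sufficiently large value. Conversely, every deterministic method with at most $\pi_d-2$ products per iteration fails to have local order two on some problem of each kind. In the sparse case the two bounds coincide for infinitely many $d$. All counts refer to derivative information, not to arithmetic operations.

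## 1. Introduction

We study the nonlinear program

$$
\begin{aligned}&\text{minimize}&&f(x)\\&\text{subject to}&&g_j(x)\ge0,\quad j\in J=\{1,\dots,m\},\end{aligned}\tag{1.1}
$$

with twice continuously differentiable $f,g_j:R^n\to R$. Its Lagrangian is $L(x,u)=f(x)-\sum_ju_jg_j(x)$, and we write $H(x,u)=\nabla^2_{xx}L(x,u)$.

Ni [18] proposed a QP-free method for (1.1), in which each iteration solves a symmetric linear system approximately by conjugate gradients. The main result, [18, Theorem 3.7], gives local two-step Q-quadratic and R-quadratic convergence. It assumes Lipschitz second derivatives, strict complementarity, linear independence and second-order sufficiency, and two thresholds must be small in terms of the unknown solution. The theorem prescribes the accuracy of the inner iteration but not its length. Finite termination of conjugate gradients bounds that length by the order of the system.

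We ask how early the inner iteration can be cut off without losing these rates. Two kinds of *calls* to the problem functions are counted. An *evaluation* returns $f$, $g$ and their first derivatives at one point. A *product* returns $H(x,u)v$ for one triple $(x,u,v)$. For $d\ge1$ define $\sigma_d\in(1,2]$ and $\pi_d$ by

$$
\sigma_d^{\,d-1}(\sigma_d-1)=1,\qquad \pi_d=\left\lceil\frac{\ln2}{\ln\sigma_d}\right\rceil .\tag{1.2}
$$

Taking logarithms in the first equation gives $\ln\sigma_d\sim(\ln d)/d$, so $\pi_d\sim d/\log_2d$. For example, $\pi_{10}=4$, $\pi_{100}=21$ and $\pi_{1000}=132$.

Under Assumptions A1 and A2 below, Theorem 3.5 gives both rates of [18] with a start-up of $d$ products, one evaluation per iteration, and

- $\pi_d+1$ products per iteration, if $d\ge1$ is $n$ minus the number of active constraints; or
- $\pi_{d-1}$ products per iteration, if $d\ge2$ is the number of column groups of a known sparsity pattern of the Hessian.

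Neither strict complementarity nor solution-dependent thresholds are needed. If one parameter is given a sufficiently large finite value, the convergence is one-step Q-quadratic, even for the primal iterates alone. Theorem 4.2 shows that no deterministic method can guarantee local order two with $\pi_d-2$ products. The first count is therefore within two of the optimum. The second is within one, and it is exactly optimal for infinitely many $d$.

Inexact Newton methods are usually controlled by a residual test [6]; see [13] for recent results on degenerate problems. Linear independence can be dispensed with when the linear systems are solved accurately [22]. Projected conjugate gradients [11] bound the number of inner steps by the number of degrees of freedom.

The closest earlier work is on the reuse of derivative information. The secant method in $d$ variables, with points in general position, has R-order at least $\sigma_{d+1}$ per evaluation [19, Section 11.3]. Methods that renew one column, or one group of columns, of a difference Jacobian per step have orders of the same form [14, 20]. They double the number of correct digits with a number of *evaluations* of order $d/\log d$; see also [2]. Deng and Wang [7] keep order two by using an occasional exact factorization as a preconditioner. This saves a logarithmic factor on average, but some iterations need the whole Hessian, as they also do in lazy Hessian methods [8].

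Thus the numbers $\sigma_d$ and the possibility of a logarithmic saving are known. Optimality results are available for scalar equations [3], for secant iterations under conditions on the position of the points [12], and for methods that receive whole Hessians [1]. To our knowledge, the bounds above for every iteration with a single evaluation are new, as is the nearly matching lower bound for arbitrary deterministic methods.

Our method differs from that of [18] in four ways.

(1) The last $d$ products are stored and used to precondition the next inner step. Recycling of inner products goes back at least to [15], and the cyclic renewal follows [14, 20].

(2) Each inner iterate is shifted in a prescribed direction. One product then both corrects the step and renews the oldest stored information.

(3) Each product is taken at the newest estimate of the solution, so that it stays useful for longer.

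(4) The active set is identified once, by the technique of [9].

The method solves several linear systems with stored matrices in each iteration, so it saves time only when products are expensive. The analysis is local and assumes exact arithmetic, and we report no numerical experiments.

Norms are Euclidean or the induced operator norms. Let $z^*=(x^*,u^*)$ be a Kuhn-Tucker pair of (1.1), that is, a zero of

$$
r(x,u)=\big\|\big(\nabla_xL(x,u),\ \min\{u,g(x)\}\big)\big\|,
$$

where the minimum is taken componentwise. Put $I^*=\{j:g_j(x^*)=0\}$, $H^*=H(x^*,u^*)$ and $\nabla g_j^*=\nabla g_j(x^*)$.

**Assumption 1 (A1).** The Hessians of $f$ and of all $g_j$ are Lipschitz continuous near $x^*$.

**Assumption 2 (A2).**

(i) The vectors $\nabla g_j^*$, $j\in I^*$, are linearly independent.

(ii) $\xi^TH^*\xi>0$ for every $\xi\ne0$ such that $\xi^T\nabla g_j^*\ge0$ and $u_j^*\,\xi^T\nabla g_j^*=0$ for all $j\in I^*$.

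Both follow from the assumptions of [18]. We say that a method has *local order* $\tau>1$ at $z^*$ if there are $\delta,C,c>0$ such that

$$
\|x_k-x^*\|\le C\exp(-c\,\tau^k),\qquad k=0,1,\dots,\tag{1.3}
$$

for every starting pair within distance $\delta$ of $z^*$.

Section 2 describes the method, and Section 3 proves its convergence rate. Section 4 contains the lower bound.

## 2. Algorithms

Let $(\tilde x,\tilde u)$ be the starting pair, and let $I\subset J$ be an estimate of $I^*$. Put $A(x)=(\nabla g_j(x))_{j\in I}$, and let $P(x)$ be the orthogonal projector onto $\ker A(x)^T$. Multiplier vectors indexed by $I$ are extended by zeros when necessary. For a matrix $V$ of full column rank, $V^+=(V^TV)^{-1}V^T$.

### 2.1 Approximation of the Hessian

The method uses a fixed matrix $Z=(\zeta_0,\dots,\zeta_{d-1})$ of probing directions. It stores two $n\times d$ matrices $V=(v_t)$ and $Q=(q_t)$, where $v_t$ is close to $\zeta_t$ and $q_t$ is close to $H^*v_t$. Column subscripts are always taken modulo $d$. There are two schemes. Each specifies $Z$, an integer $\ell\ge1$ and a matrix $\widehat W$.

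**Tangential scheme.** Here $d=n-\operatorname{card}I\ge1$ and $\ell=d$. The columns of $Z$ are an orthonormal basis of $\ker A(\tilde x)^T$, and

$$
\widehat W=(2\,\mathrm{Id}-VV^+)\,QV^+ .\tag{2.1}
$$

**Sparse scheme.** Here sets $S_1,\dots,S_n$ are known such that $H^*_{ij}=0$ for $j\notin S_i$. As in [5], the indices $1,\dots,n$ are partitioned into $d\ge2$ nonempty groups so that each $S_i$ contains at most one index of each group. A dense Hessian corresponds to $d=n$. We put $\ell=d-1$ and let $\zeta_t$ be the indicator vector of group $t$. Row $i$ of $\widehat W$ vanishes outside $S_i$ and is determined by the square system

$$
\sum_{j\in S_i}\widehat W_{ij}(v_t)_j=(q_t)_i\quad\text{for every group }t\text{ that meets }S_i .\tag{2.2}
$$

In both schemes $1\le\|\zeta_t\|\le\sqrt n$, and we use $W=(\widehat W+\widehat W^T)/2$. The symmetric part of (2.1) is a multiple-secant formula of the type studied in [21]. Fitting a sparse Hessian to stored pairs, as in (2.2), is also a known idea [10].

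### 2.2 Subproblem and its truncated solution

Let $x$ be the last evaluation point, $y$ an inner iterate, $b$ an approximation of $\nabla f(x)+H^*(y-x)$, and $h>0$. We call $(s,\lambda)$ a *truncated solution for* $(x,y,b,h)$ if

$$
\left\|\begin{pmatrix}-W&A(x)\\A(x)^T&0\end{pmatrix}\begin{pmatrix}s\\\lambda\end{pmatrix}-\begin{pmatrix}b\\-c\end{pmatrix}\right\|\le h^3,
\qquad c=g_I(x)+A(x)^T(y-x).\tag{2.3}
$$

Finding such a pair requires no calls.

### 2.3 Truncated Newton-type method

The inner iteration is cut off after $p\ge1$ products. Define

$$
\theta=\min\{\sigma_\ell,2^{1/p}\},\qquad \tau=\theta^p=\min\{\sigma_\ell^{\,p},2\},\qquad \kappa=\theta^{-\ell},\qquad K=1+\kappa(\tau-1),\tag{2.4}
$$

$$
a_i=\frac{(1-\kappa)\theta^i+\kappa\tau}{K}\quad(0\le i\le p),\qquad a_{p+1}=\tau .\tag{2.5}
$$

Then $1=a_0<a_1<\dots<a_{p+1}=\tau$, and $\tau=2$ exactly when $p\ge\pi_\ell$. For a parameter $M\in(1,\infty]$ put $\mu(h)=\min\{M,\ln(1/h)\}$.

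**Algorithm 1**

**Step 0:** Compute $\tilde r=r(\tilde x,\tilde u)$, and stop if $\tilde r=0$. Put $I=\{j:g_j(\tilde x)\le\sqrt{\tilde r}\}$. Choose a scheme, $p$ and $M$. Set

$$
V=Z,\quad Q=H(\tilde x,\tilde u)Z,\quad h_0=\mu(\tilde r)\tilde r,\quad x_0=\tilde x-h_0\zeta_0,\quad k=0 .
$$

**Step 1:** Make an evaluation at $x_k$. Put

$$
u_k=A(x_k)^+\nabla f(x_k),\qquad h_{k,i}=h_k^{a_i}\ \ (0\le i\le p),\qquad h_{k+1}=\mu(h_k)h_k^\tau .
$$

In the sparse scheme set $P_k=\mathrm{Id}$, $y_0=x_k$ and $b_0=\nabla f(x_k)$. In the tangential scheme set $P_k=P(x_k)$ and

$$
y_0=x_k-(A(x_k)^+)^Tg_I(x_k),\qquad b_0=\nabla f(x_k)+H(x_k,u_k)(y_0-x_k).
$$

**Step 2:** For $i=0,\dots,p-1$, with $t=kp+i$, do the following.

2.1) Form $W$ and find a truncated solution $(s_i,\lambda_i)$ for $(x_k,y_i,b_i,h_k)$.

2.2) Set $y_{i+1}=y_i+s_i-h_{k,i+1}P_k\zeta_{t+1}$.

2.3) Overwrite column $t$ of $V$ and $Q$, and update $b$, by

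$$
v_t=\frac{y_{i+1}-y_i}{h_{k,i}},\qquad q_t=H(y_i+s_i,\lambda_i)\,v_t,\qquad b_{i+1}=b_i+h_{k,i}\,q_t .
$$

**Step 3:** Form $W$ and find a truncated solution $(s_p,\lambda_p)$ for $(x_k,y_p,b_p,h_k)$. Set

$$
x_{k+1}=y_p+s_p-h_{k+1}P_k\zeta_{(k+1)p}.
$$

Increase $k$ by one and return to Step 1.

**Remarks.** (i) Step 0 uses one evaluation and $d$ products. Every iteration uses one evaluation, together with $p$ products in the sparse scheme and $p+1$ in the tangential scheme. The extra product accounts for the normal step, as in reduced Hessian methods [4].

(ii) The shift is chosen larger than the error of the unshifted point. The next step must undo it, and so has nearly the direction of the next probing vector. This keeps $V$ well conditioned.

(iii) With $M=\infty$, no parameter has to be adapted to constants of the problem.

## 3. Local Convergence Rate

A1 and A2 hold throughout this section. Constants in $O(\cdot)$ depend only on the problem and on $z^*$. The first lemma is a standard error bound, combined with the identification rule of [9].

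**Lemma 3.1.** *There is $C_0\ge1$ such that $\|z-z^*\|\le C_0r(z)$ for all $z=(x,u)$ near $z^*$. For such $z$, $\{j:g_j(x)\le\sqrt{r(z)}\}=I^*$.*

*Proof.* Write $z-z^*=(\Delta x,\Delta u)$, $e=\|z-z^*\|$ and $\rho=r(z)+e^2=O(e)$. Taylor's formula gives

$$
H^*\Delta x-\sum_j\Delta u_j\nabla g_j^*=O(\rho).\tag{3.1}
$$

Near $z^*$ we have $\Delta u_j=O(\rho)$ if $j\notin I^*$, and $\Delta x^T\nabla g_j^*=O(\rho)$ if $u_j^*>0$. For the remaining indices, $\min\{\Delta u_j,\Delta x^T\nabla g_j^*\}=O(\rho)$. In all three cases $\Delta u_j\,\Delta x^T\nabla g_j^*=O(\rho e)$, so $\Delta x^TH^*\Delta x=O(\rho e)$.

By A2(i), $\Delta x$ lies within $O(\rho)$ of the cone in A2(ii). Hence $\|\Delta x\|^2=O(\rho e)$. By (3.1) and A2(i), $\Delta u=O(\|\Delta x\|+\rho)$. Thus $e^2=O(\rho e)$, which gives $e=O(r(z))$ for small $e$.

Finally, $g_j(x)=O(r(z))$ for $j\in I^*$, whereas the other $g_j(x)$ stay above a positive constant. This proves the second assertion. ∎

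From now on $I=I^*$. Put $\omega=1/(2\sqrt d)$. Column $t$ is called *$\varepsilon$-accurate* if

$$
\|v_t-\zeta_t\|\le\omega,\qquad\|q_t-H^*v_t\|\le\varepsilon,
$$

and if, in the tangential scheme, also $\|A(x^*)^Tv_t\|^2\le\varepsilon$. The square in the last condition matters, because the tangent space is updated only once per iteration. The next lemma uses the symmetry of $H^*$ to show that this weaker accuracy is enough.

**Lemma 3.2.** *Let $\|x-x^*\|\le2\sqrt n\,h$ and $h^2\le\varepsilon$, with $\varepsilon$ sufficiently small. If all columns are $\varepsilon$-accurate, then $W$ is well defined, $W=O(1)$, and*

$$
P(x)(W-H^*)P(x)=O(\varepsilon).\tag{3.2}
$$

*In the sparse scheme, moreover, $W-H^*=O(\varepsilon)$.*

*Proof.* We have $\|V-Z\|\le\omega\sqrt d=1/2$.

In the sparse scheme, the matrix of (2.2) is a submatrix of $V^T$, and the corresponding submatrix of $Z^T$ is a permutation matrix. So the matrix of (2.2) has an inverse of norm at most 2. Row $i$ of $H^*$ satisfies each equation of (2.2) up to an error of at most $\varepsilon$. Hence $\widehat W-H^*=O(\varepsilon)$, and the same holds for $W$.

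In the tangential scheme, the least singular value of $V$ is at least $1/2$. Put $\Pi=VV^+$. Since $Q=H^*V+O(\varepsilon)$,

$$
W=H^*\Pi+\Pi H^*-\Pi H^*\Pi+O(\varepsilon)=H^*-(\mathrm{Id}-\Pi)H^*(\mathrm{Id}-\Pi)+O(\varepsilon).\tag{3.3}
$$

Write $P=P(x)$. From $A(x)^TV=O(\sqrt\varepsilon+h)$ and A2(i) we get $V-PV=O(\sqrt\varepsilon)$. For small $\varepsilon$, the least singular value of $PV$ is therefore at least $1/4$, and its columns span the $d$-dimensional space $\ker A(x)^T$.

Every unit vector in that space is $PVw$ with $\|w\|\le4$, so it lies within $O(\sqrt\varepsilon)$ of the range of $V$. Thus $(\mathrm{Id}-\Pi)P=O(\sqrt\varepsilon)$, and (3.3) gives (3.2). ∎

**Lemma 3.3.** *There are $\varepsilon_1>0$ and $C_1$ with the following property. Assume the hypotheses of Lemma 3.2 with $\varepsilon\le\varepsilon_1$, and let*

$$
\|b-\nabla f(x)-H^*(y-x)\|\le\beta .
$$

*In the tangential scheme assume also that $\|c\|\le h^3$ in (2.3). Then the matrix in (2.3) is nonsingular, and every truncated solution satisfies*

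$$
\|y+s-x^*\|\le C_1(\varepsilon\|y-x^*\|+h^2+\beta),\tag{3.4}
$$

$$
\|\lambda-u^*\|\le C_1(\varepsilon'\|y-x^*\|+h^2+\beta).\tag{3.5}
$$

*Here $\varepsilon'=\varepsilon$ in the sparse scheme and $\varepsilon'=1$ in the tangential scheme.*

*Proof.* Write $A=A(x)$ and $P=P(x)$. For small $\varepsilon_1$, A2 and (3.2) show that $A$ has full column rank, $A^+=O(1)$, and $W$ is uniformly positive definite on $\ker A^T$. This gives nonsingularity.

By A1,

$$
\nabla f(x)-Au_I^*=H^*(x-x^*)+O(h^2),\qquad g_I(x)=A^T(x-x^*)+O(h^2).
$$

Put $e=y-x^*$ and $e'=y+s-x^*$. Then $b-Au_I^*=H^*e+O(h^2+\beta)$ and $c=A^Te+O(h^2)$. So (2.3) implies

$$
We'-A(\lambda-u_I^*)=(W-H^*)e+O(h^2+\beta),\qquad A^Te'=O(h^2).\tag{3.6}
$$

In both schemes $P(W-H^*)e=O(\varepsilon\|e\|+h^2)$. In the sparse scheme this is immediate from Lemma 3.2. In the tangential scheme it follows from (3.2), because the bound on $c$ gives $e-Pe=O(h^2)$.

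The second relation in (3.6) gives $e'-Pe'=O(h^2)$. Multiplying the first by $P$, we obtain

$$
PWPe'=O(\varepsilon\|e\|+h^2+\beta),
$$

and (3.4) follows. Multiplying it by $A^+$ instead, and using (3.4), gives (3.5). ∎

We next compare the age of the stored columns with the accuracy required of each step. The *level* of a column stored in Step 0 is $\tilde r$. The level of a column stored at inner step $i$ of iteration $k$ is $h_{k,i+d-\ell}$. This is $h_{k,i}$ in the tangential scheme and $h_{k,i+1}$ in the sparse scheme.

Put $\Delta_i=a_{i+1}-a_i$ for $0\le i\le p$, and $\eta=\min_i\Delta_i>0$. There are at least two increments and their sum is at most 1, so $\Delta_i\le1-\eta$.

**Lemma 3.4.** *Let $M^*>1$. Suppose that $\mu(\tilde r)\ge M^*$, and that $\mu(h_k)\ge M^*$ and $h_k^\eta\le1/M^*$ for all $k$. Put*

$$
\varepsilon_{k,i}=(h_k/M^*)^{\Delta_i},\qquad0\le i\le p .
$$

*Then $h_k\le\varepsilon_{k,i}$. When $(s_i,\lambda_i)$ is computed in iteration $k$, every stored column has level at most $\varepsilon_{k,i}$.*

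*Proof.* The condition $\theta\le\sigma_\ell$ means $\theta-1\le\kappa\theta$, or equivalently $(1-\kappa)(\theta-1)\le\kappa$. Now

$$
\Delta_i=\frac{(1-\kappa)(\theta-1)\theta^i}{K}\quad(i<p),\qquad\Delta_p=\frac{\kappa(\tau-1)\theta^p}{K}.
$$

Together with (2.5) and $\tau\le2$, this yields

$$
\Delta_i\le\theta^{i-\ell}/K,\qquad a_i\ge\theta^i/K\qquad(0\le i\le p).\tag{3.7}
$$

Also $\varepsilon_{k,i}\ge h_k^{1-\eta}/M^*\ge h_k$. This proves the first assertion, and it covers all columns stored during iteration $k$.

Number the columns in the order of storage, giving those of Step 0 the numbers $-d,\dots,-1$. Every column still present has a number $t'\ge kp+i-d$.

Suppose that $t'=k'p+i'$ with $0\le k'<k$ and $0\le i'<p$. From $h_{j+1}\ge M^*h_j^\tau$ we get $h_{k'}\le(h_k/M^*)^{\tau^{k'-k}}$. So the level is at most $h_k/M^*<1$ raised to the power

$$
\tau^{k'-k}a_{i'+d-\ell}\ \ge\ \theta^{\,t'-kp+d-\ell}/K\ \ge\ \theta^{\,i-\ell}/K\ \ge\ \Delta_i .
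$$

If $t'<0$, the level is $\tilde r\le h_0/M^*\le(h_k/M^*)^{\tau^{-k}}$. Since $t'+d-\ell\le0$ and $K\ge1$, we again have $\tau^{-k}\ge\theta^{\,t'-kp+d-\ell}/K\ge\Delta_i$. ∎

We can now prove the main convergence theorem.

**Theorem 3.5.** *Let $z^*$ be a Kuhn-Tucker pair satisfying A1 and A2. Fix $p\ge1$ and one of the schemes of Section 2.1, with $d=n-\operatorname{card}I^*\ge1$ in the tangential scheme. Let $\tau=\min\{\sigma_\ell^{\,p},2\}$.*

*There are $M^*,\delta^*,C>0$ such that the following holds for every $M\in[M^*,\infty]$ and every starting pair within distance $\delta^*$ of $z^*$. Either the starting pair is $z^*$, or Algorithm 1 is well defined and $z_k=(x_k,u_k)$ satisfies*

$$
\tfrac12h_k\le\|x_k-x^*\|\le\|z_k-z^*\|\le Ch_k\le C\exp(-\tau^k)\qquad(k\ge0).\tag{3.8}
$$

*If $M$ is finite, then also*

$$
\|z_{k+1}-z^*\|\le4CM\,\|x_k-x^*\|^\tau\qquad(k\ge0).\tag{3.9}
$$

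*In particular, let $p=\pi_\ell$. Each iteration then uses one evaluation and $\pi_d+1$ products in the tangential scheme, or one evaluation and $\pi_{d-1}$ products in the sparse scheme. Both $\{x_k\}$ and $\{z_k\}$ converge R-quadratically and two-step Q-quadratically. For finite $M$ they converge Q-quadratically.*

*Proof.* (1) *Choice of constants.* Below we use a constant $C_2\ge1$ that depends only on the problem, $C_0$ and $C_1$. Put

$$
C_3=C_1\big(2\sqrt n\,C_2+1+(p+1)C_2\big),
$$

and choose $M^*>1$ so that

$$
\max\{C_0,C_3\}\,(M^*)^{-\eta}\le\omega/8 .\tag{3.10}
$$

The radius $\delta^*$ is chosen last. We have $h_0\le\tilde r\ln(1/\tilde r)$ and, when $h_0$ is small,

$$
h_{k+1}\le h_k^\tau\ln(1/h_k)\le h_k^{(1+\tau)/2}.\tag{3.11}
$$

So all $h_k$ become small as $\delta^*\to0$, uniformly in $k$ and $M$. We may therefore assume that $I=I^*$, that the hypotheses of Lemma 3.4 hold, and that $C_2\varepsilon_{k,i}\le\varepsilon_1$ for all $k$ and $i$.

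(2) *The induction statement.* We prove that

$$
\|x_k-x^*+h_k\zeta_{kp}\|\le\omega h_k/4 .\tag{3.12}
$$

At the same time we prove the following, at the moment when $(s_i,\lambda_i)$ is computed in iteration $k$. Here $0\le i\le p$ and $t=kp+i$.

- (a) $\|y_i-x^*+h_{k,i}\zeta_t\|\le\omega h_{k,i}/2$.
- (b) $\|b_i-\nabla f(x_k)-H^*(y_i-x_k)\|\le(i+1)C_2h_k^2$. In the tangential scheme, $c_i=g_I(x_k)+A(x_k)^T(y_i-x_k)$ satisfies $\|c_i\|\le h_k^3$.
- (c) Every stored column of level $\varepsilon$ is $C_2\varepsilon$-accurate.

Note that (3.12) and (a) imply $\|x_k-x^*\|\le2\sqrt n\,h_k$ and $\|y_i-x^*\|\le2\sqrt n\,h_{k,i}$. By A2(i), (3.12) also gives $u_k-u^*=O(h_k)$. In the tangential scheme $\zeta_t-P_k\zeta_t=(P(\tilde x)-P(x_k))\zeta_t=O(h_0)$. Hence, in both schemes and for small $\delta^*$, (3.12) implies

$$
\|\zeta_t-P_k\zeta_t\|\le\omega/8\quad\text{for all }t.\tag{3.13}
$$

(3) *The start.* By Lemma 3.1, $\|\tilde x-x^*\|\le C_0\tilde r\le C_0h_0/M^*$. With (3.10) this gives (3.12) for $k=0$. The initial columns satisfy $v_t=\zeta_t$ and $q_t-H^*v_t=O(\tilde r)$. In the tangential scheme they also satisfy $A(x^*)^Tv_t=O(\tilde r)$. So (c) holds for them if $C_2$ is large enough.

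Now assume (3.12) for some $k$. In the sparse scheme, (a) and (b) are immediate for $i=0$. In the tangential scheme,

$$
c_0=0,\qquad y_0-x_k=O(h_k),\qquad y_0-x^*=P_k(x_k-x^*)+O(h_k^2).
$$

Thus (a) follows from (3.12) and (3.13). Since $H(x_k,u_k)-H^*=O(h_k)$, (b) holds if $C_2$ is large enough.

(4) *An inner step.* Assume (3.12), and assume (a)–(c) for some $i\le p$. By Lemma 3.4, we may apply Lemma 3.3 with $\varepsilon=C_2\varepsilon_{k,i}$ and $\beta=(p+1)C_2h_k^2$. In particular, a truncated solution exists. Moreover,

$$
\varepsilon_{k,i}\,h_{k,i}\le(M^*)^{-\eta}h_k^{a_{i+1}}.\tag{3.14}
$$

Let $i<p$. Then $h_k^2\le h_k^\eta h_{k,i+1}\le(M^*)^{-\eta}h_{k,i+1}$. So (3.4), (3.14) and (3.10) give

$$
\|y_i+s_i-x^*\|\le C_3(M^*)^{-\eta}h_{k,i+1}\le\omega h_{k,i+1}/8 .\tag{3.15}
$$

With (3.13), this proves (a) for $i+1$. Consequently, for small $\delta^*$,

$$
\|v_t-\zeta_t\|\le\frac\omega2+\frac{\|y_{i+1}-x^*\|}{h_{k,i}}\le\frac\omega2+2\sqrt n\,h_k^\eta\le\omega .
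$$

The calculation in (3.15), applied to (3.5), gives $\|\lambda_i-u^*\|\le h_{k,i+1}$ in the sparse scheme. In the tangential scheme it gives $\|\lambda_i-u^*\|\le(2\sqrt n\,C_1+1)h_{k,i}$. Since $H$ is Lipschitz near $z^*$ and $\|v_t\|\le2\sqrt n$, we obtain

$$
\|q_t-H^*v_t\|\le C_2h_{k,i+d-\ell}\tag{3.16}
$$

if $C_2$ is large enough. The required size of $C_2$ depends only on $C_1$, $n$ and the Lipschitz constant of $H$, so the choice of constants is not circular.

By (3.16), the error in (b) grows by at most $C_2h_{k,i}^2\le C_2h_k^2$. In the tangential scheme, $c_{i+1}=c_i+A(x_k)^Ts_i$ has norm at most $h_k^3$ by (2.3). This proves (b) for $i+1$. In that scheme we also get

$$
\|A(x_k)^Tv_t\|=\|c_{i+1}-c_i\|/h_{k,i}\le2h_k .
$$

Hence $\|A(x^*)^Tv_t\|^2=O(h_k^2)$, which is at most $h_{k,i}$ for small $\delta^*$. So the new column satisfies (c).

(5) *The last step of an iteration.* For $i=p$, (3.4) and (3.14) give

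$$
\|y_p+s_p-x^*\|\le C_3h_k^\tau\le C_3h_{k+1}/M^*\le\omega h_{k+1}/8 .
$$

With (3.13), this is (3.12) for $k+1$. The induction is complete.

(6) *The rates.* The first three inequalities in (3.8) follow from (3.12), from $\|\zeta_t\|\ge1$ and from $u_k-u^*=O(h_k)$. Put $\varphi_k=\ln(1/h_k)$. Then

$$
\tau\varphi_k-\ln\varphi_k\le\varphi_{k+1}\le\tau\varphi_k .
$$

Therefore

$$
\tau^{-k}\varphi_k\ge\varphi_0-\sum_{j\ge0}\tau^{-j-1}\ln(\tau^j\varphi_0)\ge1
$$

when $\varphi_0$ is large. This is the last inequality in (3.8).

For finite $M$, (3.9) follows from $h_{k+1}\le Mh_k^\tau$ and (3.8). Finally, if $\tau=2$, then (3.11) gives $h_{k+2}\le h_k^{9/4}\le h_k^2$ for every admissible $M$. By (3.8), this is two-step Q-quadratic convergence. ∎

The upper bounds in (3.8) and (3.9) remain valid, with another constant, for the triple $(x_k,\max\{u_k,0\},\max\{g(x_k),0\})$. This triple has nonnegative multipliers and slacks, like the iterates in [18].

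## 4. A Lower Bound for the Number of Products

A *deterministic method* chooses each call and each iterate as an arbitrary function of the starting pair and the earlier answers. Its memory and arithmetic are unrestricted. A method that stops or breaks down is regarded as repeating its last iterate, and unused calls are filled with dummy calls.

For an integer $\nu\ge1$, let $\sigma_{d,\nu}>1$ solve $\sigma^{d-1}(\sigma-1)=\nu$. Thus $\sigma_{d,1}=\sigma_d$.

We first treat unconstrained minimization in $R^d$. Call $t$ is either an evaluation at a point $y_t$ or a product $\nabla^2f(y_t)v_t$. Before receiving the answer, the method also names an approximation $\hat x_t$ of the minimizer. The proof uses a resisting oracle, a technique for which we refer to [16, 17].

**Lemma 4.1.** *Let $d,\nu\ge1$ and $\sigma=\sigma_{d,\nu}$. There is $C_4=C_4(d,\nu)$ with the following property. For every deterministic method there is $f\in C^{\nu+2}(R^d)$ such that all derivatives of $f-\frac12\|x\|^2$ up to order $\nu+2$ have norm at most $1/2$, and the minimizer $x^*$ of $f$ satisfies*

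$$
\|\hat x_t-x^*\|\ge\exp(-C_4\sigma^t),\qquad t=1,2,\dots
$$

*Proof.* (1) *Scales.* Let $0<c\le1/72$ be a constant, depending only on $d$ and $\nu$, to be fixed below. Define

$$
\rho_t=1\quad(t\le0),\qquad\rho_t=c\,2^{-t}\rho_{t-1}\rho_{t-d}^{\,\nu}\quad(t\ge1).
$$

The numbers $m_t=\max_{s\le t}\sigma^{-s}\ln(1/\rho_s)$ satisfy $m_t\le m_{t-1}+\sigma^{-t}\ln(2^t/c)$, because $\sigma^{-1}+\nu\sigma^{-d}=1$. They are therefore bounded, and $\rho_t\ge\exp(-C_4\sigma^t)$ for some $C_4(d,\nu)$. Also $\sum_{t>s}\rho_t\le c\rho_s$ for $s\ge0$.

(2) *The induction statement.* Suppose a set of calls contains an evaluation. Its *flat* is the smallest affine subspace that contains its evaluation points and is parallel to its product vectors. The dimension of the flat is less than the number of calls. If the set contains no evaluation, its flat is empty, and the distance to it is $\infty$.

Let $F_t$ be the flat of the calls $t-d+1,\dots,t$, and let $F_t'$ be the flat of the calls $t-d+1,\dots,t-1$. Indices below 1 are omitted. Then

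$$
F_t\ne R^d,\qquad F_t'\subset F_t\cap F_{t-1}.\tag{4.1}
$$

Start with $f_0=\frac12\|x\|^2$ and $\xi_0=0$. After the method has announced call $t$ and $\hat x_t$, we construct a smooth function $f_t$ with minimizer $\xi_t$, and we answer the call according to $f_t$. We require the following.

- (a) $f_t$ and $f_{t-1}$ give the same answers to the calls $1,\dots,t-1$.
- (b) All derivatives of $f_t-f_{t-1}$ up to order $\nu+2$ have norm at most $2^{-t-1}$.
- (c) $\|\xi_t-\xi_{t-1}\|\le72\rho_t$, and $\xi_t$ has distance at least $3\rho_t$ from each of $y_t$, $\hat x_t$ and $F_t$.

By (b), all Hessians have their eigenvalues in $[1/2,3/2]$. By (c) and the choice of $c$,

$$
\xi_t\text{ has distance at least }2\rho_s\text{ from }y_s,\ \hat x_s\text{ and }F_s\qquad(1\le s\le t).\tag{4.2}
$$

(3) *Choice of $\xi_t$.* By (4.1) there is a unit vector $w$ normal to $F_t$. If $F_t$ is empty, take any unit vector. Let $\xi(\alpha)$ solve $\nabla f_{t-1}(\xi)=\alpha w$. Then $\xi(0)=\xi_{t-1}$ and $\xi'(\alpha)=\nabla^2f_{t-1}(\xi(\alpha))^{-1}w$. Hence $\|\xi'\|\le2$ and $w^T\xi'\ge2/3$.

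For $\alpha\in\{0,12\rho_t,24\rho_t,36\rho_t\}$, the four numbers $w^T\xi(\alpha)$ are at least $8\rho_t$ apart. At least one of them therefore has distance $3\rho_t$ or more from $w^Ty_t$, from $w^T\hat x_t$, and from the constant value of $w^Tx$ on $F_t$ when $F_t$ is nonempty. Fix this $\alpha$ and put $\xi_t=\xi(\alpha)$. Then (c) and (4.2) hold at stage $t$.

(4) *Construction of $f_t$.* Put $R=\rho_{t-d}$. We refer to the calls $t-d+1,\dots,t-1$ as *recent*. The $d$ closed shells

$$
\{x:\varrho/2\le\|x-\xi_t\|\le\varrho\},\qquad\varrho=R,\ R/4,\ \dots,\ R/4^{d-1},
$$

are disjoint, so one of them contains no recent point $y_s$. For this $\varrho$, put $\chi(x)=\chi_0((x-\xi_t)/\varrho)$. Here $\chi_0$ is a fixed smooth function equal to 1 for $\|x\|\le1/2$ and to 0 for $\|x\|\ge1$. The function $\chi$ is constant near every recent point. By (4.2), it vanishes near every $y_s$ with $s\le t-d$.

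Let $D=\operatorname{dist}(\xi_t,F_t')$. By (4.1) and (4.2), $D\ge\rho_{t-1}$. We define a function $\psi$ with $\nabla\psi(\xi_t)=w$ in two cases.

If $D>R$, put $\psi(x)=w^T(x-\xi_t)$. The recent evaluation points lie outside the support of $\chi$, and $\chi\psi$ is affine near the recent product points.

If $D\le R$, let $o$ be the point of $F_t'$ nearest to $\xi_t$, and put

$$
e=\frac{\xi_t-o}{D},\qquad B=we^T+ew^T-(e^Tw)ee^T,\qquad\psi(x)=\frac{(x-o)^TB(x-o)}{2D}.
$$

Then $\|B\|\le3$ and $\nabla\psi(\xi_t)=Be=w$. Both $e$ and $w$ are normal to $F_t'$. Hence $\psi$ and $\nabla\psi$ vanish at the recent evaluation points, and $\nabla^2\psi$ annihilates the recent product vectors.

In both cases $f_t=f_{t-1}-\alpha\chi\psi$ satisfies (a) and $\nabla f_t(\xi_t)=0$. On the ball $\|x-\xi_t\|\le R$, the $j$-th derivative of $\psi$ has norm at most $6R^{2-j}/\rho_{t-1}$; in the first case this uses $\rho_{t-1}\le R$. Since $R\le1$, the Leibniz rule bounds the derivatives of $\alpha\chi\psi$ of order $j\le\nu+2$ by

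$$
C(d,\nu)\,\frac{\rho_tR^{2-j}}{\rho_{t-1}}\le C(d,\nu)\,\frac{\rho_t}{\rho_{t-1}R^{\nu}}=C(d,\nu)\,c\,2^{-t}.
$$

Fix $c$ so small that $C(d,\nu)c\le1/2$. Then (b) holds, and $\xi_t$ is the minimizer of $f_t$.

(5) *The limit.* By (b), the functions $f_t$ converge uniformly, together with their derivatives up to order $\nu+2$, to a function $f$ with the stated bounds. Its minimizer is $x^*=\lim\xi_t$. By (a), $f$ gives all the answers used in the construction. So the method, run on $f$, produces the same calls and approximations. By (4.2), $\|\hat x_t-x^*\|\ge2\rho_t\ge\exp(-C_4\sigma^t)$. ∎

The radius in (1.3) may depend on the problem. We therefore need a single problem that is difficult from starting points arbitrarily close to its solution.

**Theorem 4.2.** *Let $n>d\ge1$ and $\nu\ge1$. Consider a deterministic method for (1.1) that makes at most a fixed number $N_0$ of start-up calls, followed by at most one evaluation and $N$ products per iteration. There is a problem with $C^{\nu+2}$ data in $n$ variables, and a Kuhn-Tucker pair $z^*$ of it, such that:*

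*(i) A1, A2 and strict complementarity hold at $z^*$;*

*(ii) there are $d$ degrees of freedom, and the Hessian of the Lagrangian vanishes outside its leading $d\times d$ block, so that $d$ column groups suffice;*

*(iii) the method has no local order greater than $\sigma_{d,\nu}^{\,N+1}$ at $z^*$.*

*Proof.* Write $x=(x',x'')\in R^d\times R^{n-d}$ and $\mathbf 1=(1,\dots,1)^T$. For $f$ as in Lemma 4.1, consider

$$
\text{minimize }\ f(x')+\mathbf 1^Tx''\quad\text{subject to }\ x''\ge0 .
$$

If $\xi^*$ minimizes $f$, the Kuhn-Tucker pair is $z^*=((\xi^*,0),\mathbf 1)$, and (i) and (ii) hold. Each call for this problem can be simulated by one call for $f$.

Put $\sigma=\sigma_{d,\nu}$. We define a composite method for $f$, in phases $j=1,2,\dots$. Phase $j$ first takes $j$ steps $x'\leftarrow x'-\nabla f(x')$ from the origin. This map contracts by the factor $1/2$, and $\|\xi^*\|\le1/2$, so the result $\tilde x_j'$ lies within $2^{-j}$ of $\xi^*$. Let $t_j$ be the total number of calls made up to this moment.

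The phase then runs the given method for $k_j$ iterations from $((\tilde x_j',0),\mathbf 1)$, and names the first $d$ coordinates of $x_{k_j}$ as its next approximation. We fix $k_j\ge j$ in advance, so large that

$$
C_4\,\sigma^{\,t_j+N_0+(N+1)k_j+1}\le(\sigma^{N+1}+1/j)^{k_j}.
$$

This is possible because $C_4$ depends only on $d$ and $\nu$, and $t_j$ is determined by the earlier choices.

Apply Lemma 4.1 to the composite method. We obtain one function $f$ and a sequence of starting pairs tending to $z^*$, such that the $j$-th run satisfies

$$
\|x_{k_j}-x^*\|\ge\exp\big(-(\sigma^{N+1}+1/j)^{k_j}\big).
$$

Since $k_j\to\infty$, this is incompatible with (1.3) for every $\tau>\sigma^{N+1}$. ∎

Let $N_{\rm tan}(d)$ be the least $N$ for which some method of the kind in Theorem 4.2 has local order two at every Kuhn-Tucker pair that satisfies A1 and A2 and has $d$ degrees of freedom. Define $N_{\rm sp}(d)$ in the same way for the class of all problems supplied with a sparsity pattern and a partition into $d$ column groups.

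**Corollary 4.3.** *We have*

$$
\pi_d-1\le N_{\rm tan}(d)\le\pi_d+1\quad(d\ge1),\qquad\pi_d-1\le N_{\rm sp}(d)\le\pi_{d-1}\quad(d\ge2).
$$

*In particular, both numbers are $(1+o(1))\,d/\log_2d$, and $N_{\rm sp}(d)=\pi_{d-1}$ for infinitely many $d$.*

*Proof.* The upper bounds follow from Theorem 3.5 with $M=\infty$. If $N\le\pi_d-2$, then $\sigma_d^{N+1}<2$ by (1.2), so Theorem 4.2 with $\nu=1$ gives the lower bounds. The sequence $\pi_d$ is nondecreasing and unbounded. Hence $\pi_{d-1}<\pi_d$ for infinitely many $d$, and for these $d$ the two bounds on $N_{\rm sp}(d)$ coincide. ∎

Table I lists some values.

| $d$ | 2 | 4 | 7 | 11 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Lower bound, $\pi_d-1$ | 1 | 2 | 3 | 4 | 20 | 131 |
| Sparse scheme, $\pi_{d-1}$ | 1 | 2 | 3 | 4 | 21 | 132 |
| Tangential scheme, $\pi_d+1$ | 3 | 4 | 5 | 6 | 22 | 133 |

*Table I. Products per iteration for local order two.*

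For each fixed $\nu$ we have $\ln\sigma_{d,\nu}\sim(\ln d)/d$. By Theorem 4.2, no fixed finite amount of additional smoothness therefore improves the leading term $d/\log_2d$. We have not closed the remaining gap of at most two products for all $d$, and the lower bound is not proved for randomized methods.
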